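# Estimation of heavy-tailed densities outside the range of the sample: a square law for the price of adaptation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A density with a Pareto-type tail is estimated beyond the largest of $n$ independent observations. The tail may contain a signed mixture of power corrections, with real exponents bounded away from zero, and a remainder bounded by a power. These define a plane set $S$, the spectrum. For known $S$ the fastest achievable order of the logarithmic error is $n^{-\omega/2}$, where $\omega$ is the probability that a stopped planar Brownian motion avoids $S$. The paper solves the problem for unknown $S$. It is proved that a single discrepancy estimator achieves the order $n^{-\omega^2/2}$ on all spectra, and that no estimator with this property is faster on any spectrum. The unavoidable worst-case loss from not knowing $S$ is a factor $n^{1/8}$, whereas every estimator that adapts to the Hall–Welsh rates loses $n^{1/2}$. All systems of rates achievable on a countable family of spectra are characterized. Orders are understood in the minimax sense and up to factors $n^{\varepsilon}$. The main tool is a sharp correlation inequality for planar Brownian motion.**

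*Index Terms*— **Heavy-tailed distribution, discrepancy method, tail index, adaptive estimation, harmonic measure.**

## I. Introduction

The sizes and durations recorded in Web-traffic are heavy-tailed, so a new object may be far larger than any seen before. To classify such an object, one has to compare densities at a point where there are no data.

Let $X_1,\dots,X_n$ be independent random variables with density $f$ and distribution function $F$, and let $X_{(n)}$ be their maximum. Markovich [1] estimates $f$ by a variable bandwidth kernel estimator after a Pareto-based transformation, and selects the bandwidth by the discrepancy method. Her aims are the fastest achievable rate and good behavior outside the range of the sample. The rate results of [1], however, concern compact sets on which $f$ is bounded away from zero. It is also pointed out there that a transformation cannot guarantee an accurate tail unless the type of the distribution is assumed. We ask how much accuracy is lost beyond $X_{(n)}$ when this type is unknown.

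The existing theory deals mainly with the tail index $\alpha$. For $f(x)=x^{-1-\alpha}(c+O(x^{-\alpha b}))$, Hall and Welsh [2] found the optimal rate $n^{-b/(2b+1)}$; see also [3], [4]. These classes are nested, and not knowing $b$ costs only a power of $\ln\ln n$ [5], [6]. Better rates are possible if further terms of the tail are modeled [7], [8]. Recent work gives confidence sets that remove several terms whose exponents are multiples of one unknown number [9]. A Bayesian version of the transformation method estimates $\alpha$ at nearly the Hall–Welsh rate [10].

Here the exponents of the correction terms may form any closed set of positive numbers. The resulting classes are not nested, and adaptation costs a power of $n$. We determine this power exactly: *if the best exponent for a known tail structure is $e$, then the best exponent that can be guaranteed without this knowledge is $2e^2$.* It is attained by a discrepancy method.

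Two general ideas behind the result are known. Harmonic measure governs the stability of analytic continuation; see [11], and [12] for completely monotone functions. Adaptation is limited by pairs of classes, as Cai and Low [13] showed for linear functionals in Gaussian models. We compute the limitation for every pair of our tail classes, and then solve the extremal problem over all pairs.

Section II describes the classes. Section III contains the estimator and the results. Examples and classification are considered in Section IV. The proofs are given in the Appendices.

## II. Transformation and tail spectrum

For a distribution function $G$ put
$$T_G(x)=1-\sqrt{1-G(x)}. \tag{1}$$
If $G$ is continuous, $T_G$ transforms it into the triangular density $2(1-y)$ on $[0,1]$. In [1], [14] this transformation is used with a fitted Pareto law $G(x)=1-(1+x/\alpha)^{-\alpha}$.

Suppose that the transformed data have a density with four bounded derivatives and a simple zero at $y=1$. By Taylor's formula, $x^{1+\alpha}f(x)$ is then a constant, plus finitely many negative powers of $x$, plus $O(x^{-3\alpha/2})$. Other transformations give other powers, and mixtures of populations may give a continuum of them. This leads to the following model.

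Let $H_b=\{z\in\mathbb C:\operatorname{Re}z\ge b\}$ and $H_\infty=\emptyset$. A *spectrum* is a set
$$S=A\cup H_b,$$
where $0<b\le\infty$ and $A$ is a closed subset of $\mathbb R$ contained in $(0,\infty)$. For $M\ge2$, the class $\mathcal F(S,M)$ consists of all probability densities such that
$$f(x)=x^{-1-\alpha}\Big(c+\int_{S\cap\mathbb R}x^{-\alpha a}\mu(da)+R(x)\Big),\qquad x\ge M. \tag{2}$$
Here $\alpha,c\in[1/M,M]$, the signed measure $\mu$ has total variation at most $M$, and $|R(x)|\le Mx^{-\alpha b}$, with $R=0$ if $b=\infty$.

Nothing is assumed for $x<M$, and $R$ need not be smooth. The classes increase with $S$ and $M$. The spectrum $H_b$ gives the Hall–Welsh model.

The error of an estimate $\hat f$ outside the range of the sample is measured by
$$L(\hat f,f)=\sup_{x>\max(X_{(n)},3)}\frac{|\ln \hat f(x)-\ln f(x)|}{\ln x}, \tag{3}$$
with $L=\infty$ if either function vanishes there. If $L\le n^{-e}$, then $\hat f/f\to1$ uniformly from $X_{(n)}$ up to $\exp(n^{e'})$ for each $e'<e$. If $\hat f$ has tail index $\hat\alpha$, then $|\hat\alpha-\alpha|\le L$.

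We say that an estimator *attains the exponent $e$ on $S$* if, for all $M\ge2$ and $\varepsilon>0$,
$$\sup_{f\in\mathcal F(S,M)}\mathbb P_f\{L(\hat f,f)>n^{-e+\varepsilon}\}\to0 .$$

Let $\ell$ be the line $\operatorname{Re}z=-1/2$. For a closed set $S$, let $\omega_S(z)$ be the probability that planar Brownian motion started at $z$ reaches $\ell$ without meeting $S$. Put
$$\omega(S)=\omega_S(0).$$
The gambler's ruin formula gives $\omega(H_b)=2b/(2b+1)$. In particular, $\omega(S)>0$ for every spectrum.

This quantity enters through the tail moment $\int_M^\infty x^{\alpha(1+z)}f(x)dx$. To the left of $\ell$ the moment can be estimated at the rate $n^{-1/2}$. The leading term of (2) is its pole at $z=0$, and its other singularities lie in $S$.

## III. Discrepancy method

The discrepancy method selects a regular estimate whose distance from the empirical distribution function $F_n$ is comparable to the sampling error [15], [1]. The related principle of minimal complexity within a confidence band appears in [16], [17]. We measure the distance between the transformations (1):
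$$\rho(G,F_n)=\sup_x|T_G(x)-T_{F_n}(x)|.$$
Like the Kolmogorov–Smirnov statistic, $\rho(F,F_n)$ is distribution-free, but it gives more weight to the tail. A density with distribution function $G$ is called a *solution* if
$$\rho(G,F_n)<\delta_n,\qquad \delta_n=2\sqrt{\ln n/n}. \tag{4}$$

Let $n\ge16$ and $m=\lceil\ln\ln n\rceil$. A *grid spectrum* has $b\in\{1/m,2/m,\dots,m\}$, and its set $A$ is a union of intervals $[j/m,(j+1)/m]$ with $1\le j<m^2$. The grid spectra form a finite family $\mathcal S_m$.

**The estimator.** *Among all $S\in\mathcal S_m$ for which $\mathcal F(S,m)$ contains a solution of (4), select one with the largest $\omega(S)$. Let $\hat f_n$ be a solution in that class.*

Any solution may be used. For a measurable choice, take the first solution in a fixed countable $L_1$-dense subset of the class. If no class contains a solution, take a fixed Pareto density.

For a spectrum $S=A\cup H_b$ and large $m$, let $S^m\in\mathcal S_m$ consist of the grid intervals that meet $A$ and the half-plane with abscissa $\min(m,\lfloor mb\rfloor/m)$. Then $S\subset S^m$, and each point of $S^m\setminus H_m$ is within $1/m$ of $S$. A Brownian path stopped on $\ell$ is compact. Therefore, for any two spectra,
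$$\omega(S_1^m\cup S_2^m)\to\omega(S_1\cup S_2),\qquad m\to\infty. \tag{5}$$

The first two theorems show that the accuracy is determined by the union of the true and the fitted spectrum.

**Theorem 1:** Let $S$ be a spectrum, $M\ge2$, $0<w\le1$ and $\varepsilon>0$. There is $n_0$ such that for $n\ge n_0$ and $f\in\mathcal F(S,M)$ the following holds with probability at least $1-2n^{-2}$. The density $f$ is a solution of (4), and
$$L(\tilde f,f)\le n^{-w/2+\varepsilon}$$
for every $\tilde S\in\mathcal S_m$ with $\omega(S^m\cup\tilde S)\ge w$ and every solution $\tilde f\in\mathcal F(\tilde S,m)$.

**Theorem 2:** Let $S_1,S_2$ be spectra and $\varepsilon>0$. There are densities $f_i=f_{i,n}\in\mathcal F(S_i,2)$, $i=1,2$, such that every estimator satisfies
$$\liminf_{n\to\infty}\max_{i=1,2}\mathbb P_{f_i}\{L(\hat f,f_i)>n^{-\omega(S_1\cup S_2)/2-\varepsilon}\}\ge1/2 .$$
The same bound holds for the error of any estimator of $\alpha$. It also holds for the ratio in (3) at the single point $x=n^\tau$, if the constant $\tau$ is large enough.

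**Corollary 1:** Let $S_1,S_2,\dots$ be a finite or countable family of spectra, and let $e_j>0$. There is an estimator that attains $e_j$ on $S_j$ for all $j$ if and only if
$$\min(e_i,e_j)\le\tfrac12\,\omega(S_i\cup S_j)\qquad\text{for all } i,j. \tag{6}$$
If (6) holds, the estimator can be obtained by the discrepancy method.

In particular, the best exponent for a known spectrum is $\omega(S)/2$. For $H_b$ this is the Hall–Welsh exponent. On a countable nested family these exponents are attained simultaneously. To treat all spectra, one needs to know how small $\omega(S_1\cup S_2)$ can be.

**Theorem 3:** For any two spectra,
$$\omega(S_1\cup S_2)\ge\omega(S_1)\,\omega(S_2). \tag{7}$$
The inequality is sharp. Namely, let $0<w<1$ and $J_d=[d,\,d+d^{1/(1-w)}]$. Then for every spectrum $S$,
$$\omega(J_d)\to w,\qquad \omega(S\cup J_d)\to w\,\omega(S)\qquad\text{as } d\to0. \tag{8}$$

Thus the events of avoiding two spectra are nonnegatively correlated. We have not met (7) in the literature. Its proof uses a path-crossing argument of the kind that underlies total positivity of planar hitting probabilities [18].

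The main result is the following square law.

**Theorem 4:**

1. The estimator $\hat f_n$ attains the exponent $\omega(S)^2/2$ on every spectrum $S$.
2. If an estimator attains $\omega(J)^2/2$ on every compact interval $J\subset(0,\infty)$, then there is no spectrum $S$ on which it attains an exponent larger than $\omega(S)^2/2$.
3. For $0<w<1$, no estimator attains a common exponent larger than $w^2/2$ on all spectra with $\omega(S)\ge w$.

For a given estimator, let $e(S)$ be the supremum of the positive exponents that it attains on $S$, or zero if there are none. Its *price of adaptation* is $\sup_S\{\omega(S)/2-e(S)\}$.

**Corollary 2:** The smallest possible price of adaptation is $1/8$, and $\hat f_n$ has this price. If an estimator attains $b/(2b+1)$ on $H_b$ for every $b>0$, then
$$e([d,d'])\le \frac{d}{2d+1}\qquad\text{for all } 0<d<d'<\infty,$$
and its price is $1/2$.

*Remark 1:* Theorem 4 and both corollaries hold, with the same proofs, for estimation of the tail index with the loss $|\hat\alpha-\alpha|$.

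*Remark 2:* On $H_b$ the estimator $\hat f_n$ is slower than the Hall–Welsh rate. Corollary 2 shows that keeping all Hall–Welsh rates forces the largest possible price elsewhere. On a countable family, the available compromises are exactly those allowed by (6).

*Remark 3:* The lower bounds concern convergence that is uniform over each class. Factors $n^{o(1)}$ are not determined. Model (2) excludes a nonconvergent slowly varying factor in the leading term.

## IV. Application to tail models and classification

Brownian motion does not hit a given countable set, so such a set does not change $\omega$.

For a continuum of exponents one can use a conformal map. With $\vartheta=\pi/(4b+2)$, the function $\sin((2z+1)\vartheta)$ maps the strip $-1/2<\operatorname{Re}z<b$ onto the right half-plane slit along $[1,\infty)$. In the half-plane slit along $[s,\infty)$, the imaginary axis has harmonic measure $(2/\pi)\arccos(\zeta/s)$ at $\zeta\in(0,s)$. Hence, for $0<d\le b$,
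$$\omega([d,\infty)\cup H_b)=\frac2\pi\arccos\frac{\sin\vartheta}{\sin((2d+1)\vartheta)},\qquad \omega([d,\infty))=\frac2\pi\arccos\frac1{2d+1}. \tag{9}$$

TABLE I. EXPONENTS FOR SOME SPECTRA

| Spectrum | Best exponent for known $S$ | Exponent of $\hat f_n$ |
|---|---|---|
| $H_{1/2}$ | $1/4$ | $1/8$ |
| finite set $\cup\,H_{3/2}$ (Section II) | $3/8$ | $9/32$ |
| $[1,\infty)$ | $0.392$ | $0.307$ |
| $H_2$ | $0.400$ | $0.320$ |
| countable closed set | $1/2$ | $1/2$ |

The extremal intervals in (8) approach zero, but a polynomial loss also occurs far from zero. By (9), $\omega([1,\infty)\cup H_2)/2=0.3752\ldots$, so no estimator attains $0.376$ on both $[1,\infty)$ and $H_2$.

The generalized Pareto (with positive shape), Burr, Fréchet and Student densities, and their finite mixtures, have complete expansions in powers of $x$. For every finite $b$ they satisfy (2) with a finite set $A$. For each of them, Theorems 1 and 3 and the Borel–Cantelli lemma give $L(\hat f_n,f)\le n^{-1/2+o(1)}$ almost surely.

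Consider now two traffic classes with known prior probabilities $p_1,p_2$, densities $f_i\in\mathcal F(S_i,M)$, and $n$ observations each. Put $e=\min_i\omega(S_i)^2/2$ and substitute the two estimates into the Bayes rule. With probability tending to one, the resulting classifier agrees with the Bayes rule at every $x$ beyond both sample maxima for which
$$\Big|\ln\frac{p_1f_1(x)}{p_2f_2(x)}\Big|>2n^{-e+\varepsilon}\ln x .$$

These statements are asymptotic. For the Web samples of [1], of sizes 373 and 7107, the grid parameter $m$ is only 2 and 3. No claim about numerical performance at such sizes is made.

## Appendix I
## Proof of Theorem 1

*Step 1: the probability bound.* Put $\delta=(3\ln n/n)^{1/2}<\delta_n$. The statistic $\rho(F,F_n)$ is distributed as $\sup_p|\sqrt{N(p)/n}-\sqrt p|$, where $N(p)$ is the number of points in $[0,p]$ among $n$ independent uniform variables. If this supremum exceeds $\delta$, then by monotonicity one of at most $2n$ events occurs:

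- $N(p)\ge k$ at $p=(\sqrt{k/n}-\delta)^2$, for some $k\le n$ with $\sqrt{k/n}>\delta$;
- $N(p)\le k$ at $p=(\sqrt{k/n}+\delta)^2<1$, for some $k\ge0$.

The Kullback–Leibler divergence between Bernoulli laws with parameters $k/n$ and $p$ is at least $(\sqrt{k/n}-\sqrt p)^2$. By Chernoff's bound, each event has probability at most $e^{-n\delta^2}=n^{-3}$. So $f$ is a solution with probability at least $1-2n^{-2}$.

The rest of the proof takes place on this event, where $\rho(F,\tilde F)<2\delta_n$. Let $n$ be so large that $f\in\mathcal F(S^m,m)$. All estimates below are uniform in $f$, $\tilde S$ and $\tilde f$. A tilde marks the parameters of $\tilde f$. Put
$$\kappa=(\ln n)^{-1/2},\qquad \theta=\tilde\alpha/\alpha .$$

*Step 2: preliminary comparison.* The bracket in (2) for $\tilde f$ is at most $3m$ for $x\ge m$. For $\ln x\ge m^3$ it is at least $1/m-2me^{-m}\ge1/(2m)$. Hence
$$\frac{x^{-\tilde\alpha}}{2m^2}\le1-\tilde F(x)\le3m^2x^{-\tilde\alpha}, \tag{10}$$
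the upper bound for $x\ge m$ and the lower bound for $\ln x\ge m^3$. The same bounds hold for $F$.

At $x=n^{1/(2\alpha)}$ the quantity $\sqrt{1-F(x)}=n^{-1/4+o(1)}$ is much larger than $\delta_n$. The two tails there differ by a factor of at most 2. By (10), $n^{|\theta-1|/2}\le12m^4$, and so
$$|\theta-1|\le\kappa/2. \tag{11}$$
Also $1-F(X_{(n)})<\delta_n^2$. By (10), this implies $\alpha\ln X_{(n)}>t_*:=\ln n-2\ln\ln n$.

*Step 3: a bound on $\ell$.* Write $t=\alpha\ln x$ and $t_0=\alpha\ln m$, and put
$$v(t)=x^{1+\alpha}f(x),\qquad \tilde v(t)=x^{1+\alpha}\tilde f(x),$$
$$u(t)=e^{-\kappa t}(\tilde v(t)-v(t))\mathbb 1(t\ge t_0),\qquad \Delta(z)=\int e^{zt}u(t)\,dt .$$
By (11), the integral converges absolutely for $\operatorname{Re}z<\kappa/2$.

For $t\ge t_0$, the function $D(t)=F(x)-\tilde F(x)$ satisfies $\alpha D'=-e^{-t}(\tilde v-v)$ almost everywhere. Moreover,
$$|D(t)|\le2\delta_n\Big(\sqrt{1-F(x)}+\sqrt{1-\tilde F(x)}\Big)\le 7m\delta_n e^{-(1/2-\kappa/4)t}.$$
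Let $z\in\ell$ and $\zeta=z+1-\kappa$. Integration by parts gives
$$\Delta(z)=\alpha e^{\zeta t_0}D(t_0)+\alpha\zeta\int_{t_0}^\infty e^{\zeta t}D(t)\,dt .$$
Since $\operatorname{Re}\zeta=1/2-\kappa$, we obtain
$$|\Delta(z)|\le|z+1|\,n^{-1/2+o(1)},\qquad z\in\ell. \tag{12}$$

*Step 4: continuation.* Let $U=S^m\cup\tilde S$, let $b\le m$ now denote the abscissa of its half-plane, and put $\eta=2m\kappa$. By (2) and (11), for $t\ge t_0$,
$$u(t)=\tilde ce^{-p_2t}-ce^{-p_1t}+\int e^{-at}\nu(da)+r(t). \tag{13}$$
Here $p_1=\kappa$ and $p_2=\kappa+\theta-1$ lie in $[\kappa/2,3\kappa/2]$. The measure $\nu$ has total variation at most $2m$ and is carried by positive numbers within distance $\eta$ of $U$. The remainder satisfies $|r(t)|\le2me^{-(b-\eta)t}$.

A term $e^{-at}$ contributes $e^{(z-a)t_0}/(a-z)$ to $\Delta$. The contribution of $r$ is holomorphic for $\operatorname{Re}z<b-\eta$. Consequently,
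$$\Phi(z)=\frac{(z-p_1)(z-p_2)}{(z+1)^3}\,\Delta(z)$$
is holomorphic where $\operatorname{Re}z>-1$ and $\operatorname{dist}(z,U)>\eta$. Where $\operatorname{Re}z\ge-1/2$ and $\operatorname{dist}(z,U)\ge2\eta$, we have
$$|\Phi(z)|\le Cme^{mt_0}/\eta=n^{o(1)}.$$
On $\ell$, (12) gives $|\Phi|\le n^{-1/2+o(1)}$.

Let $U^*$ be the closed $2\eta$-neighborhood of $U$. It does not meet the imaginary axis, since $2\eta<1/m$. The function $\ln|\Phi|$ is subharmonic and bounded above between $\ell$ and $U^*$. The two-constants theorem therefore yields
$$\ln|\Phi(iy)|\le\big(-\tfrac12\,\omega_{U^*}(iy)+o(1)\big)\ln n,\qquad y\in\mathbb R. \tag{14}$$

We claim that
$$\omega_{U^*}(iy)\ge\omega_{U^*}(0)\ge w-o(1). \tag{15}$$

For the first inequality, let $W$ be Brownian motion from $0$. Let $W'$ be its mirror image in the line $\operatorname{Im}z=y/2$ until they meet, and let $W'=W$ afterwards. Then $W'$ is Brownian motion from $iy$, the real parts agree, and $|\operatorname{Im}W|\le|\operatorname{Im}W'|$. The vertical sections of $U^*$ are intervals symmetric about the real axis. So $W\in U^*$ whenever $W'\in U^*$.

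For the second inequality we use the Beurling estimate [19]. Brownian motion started within distance $s$ of a segment of length $l$ moves a distance $l$ without meeting the segment with probability at most $C\sqrt{s/l}$. Each point of $U^*$ is within $2\eta$ of a segment of length $1/m$ contained in $U$. By the strong Markov property,
$$\omega(U)-\omega(U^*)\le C\sqrt{2m\eta}\to0.$$
This proves (15). Together with (14), it gives
$$|\Delta(iy)|\le(1+|y|)^3\,n^{-w/2+o(1)}. \tag{16}$$

*Step 5: inversion.* Fix an integer $k$ with $4/k<\min(\varepsilon,w/2)$. Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with integral one and zero moments of orders $1,\dots,k-1$. Put $h=n^{-1/k}$ and $K_h(t)=K(t/h)/h$. Fourier inversion and (16) give
$$\sup_t|K_h*u(t)|\le h^{-4}n^{-w/2+o(1)}.$$

By (13), the $k$th derivative of $u-r$ is bounded by $4m\,k!$ for $t>\max(t_0,1)$. Hence, for $t\ge t_*$,
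$$|u(t)-K_h*u(t)|\le C_km\big(h^k+e^{-(b-\eta)(t_*-1)}\big).$$
Since $w\le\omega(H_b)\le2b$, the right side is at most $n^{-w/2+o(1)}$. Thus $|u(t)|\le n^{-w/2+4/k+o(1)}$ for all $t\ge t_*$.

Put $t_1=(\ln n)^{5/4}$. On $[t_*,2t_1]$ we have $e^{\kappa t}=n^{o(1)}$ and $v\ge1/(2m)$. Therefore
$$|\ln(\tilde v(t)/v(t))|\le n^{-w/2+4/k+o(1)},\qquad t_*\le t\le2t_1. \tag{17}$$

For $t\ge t_1$, the correction terms in (2) have relative size $O(m^2e^{-t_1/(2m)})=O(1/n)$. In this range
$$\ln(\tilde v(t)/v(t))=\ln(\tilde c/c)-(\theta-1)t+O(1/n).$$
Applying (17) at $t_1$ and $2t_1$ bounds this affine function by $t\,n^{-w/2+4/k+o(1)}$ for all $t\ge t_1$. Since $\tilde v/v=\tilde f/f$ and $t\le M\ln x$, the theorem follows. ■

## Appendix II
## Proof of Theorem 2

The Green function of the half-plane $\operatorname{Re}z>-1/2$ is
$$g(z,a)=\ln\Big|\frac{1+\bar a+z}{a-z}\Big| .$$
We use the following classical facts [20, Sec. II.5], [21]. Let $E\subset\{\operatorname{Re}z>0\}$ be compact with $\omega(E)<1$. Exactly one probability measure $\nu$ on $E$ minimizes the energy $\iint g\,d\nu\,d\nu$. The minimum $V$ is positive and finite, and
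$$\int g(z,a)\nu(da)\le V\ \text{ for all } z,\qquad \int g(z,a)\nu(da)=V(1-\omega_E(z))\ \text{ for } z\notin E. \tag{18}$$

*Step 1: choice of exponents.* We may assume $\varepsilon<1/4$. The compact sets
$$E_1=\{z\in S_1:|z|\le r\},\qquad E_2=\{z\in S_2:|z|\le r,\ \operatorname{dist}(z,S_1)\ge1/r\}$$
are disjoint. Their union $E$ increases to $S_1\cup S_2$ as $r\to\infty$. Fix $r$ so that $w:=\omega(E)\le\omega(S_1\cup S_2)+\varepsilon/2$, and put
$$\beta=n^{-w/2-\varepsilon/2}.$$

Suppose first that $w<1$. Let $N=\lfloor\ln n/(2V)\rfloor$, and let $a_1,\dots,a_N\in E$ be Fekete points, that is, points minimizing $\sum_{j\ne k}g(a_j,a_k)$. They are distinct. Each $a_j$ minimizes $\sum_{k\ne j}g(\cdot,a_k)$ on $E$. Integrating this function against $\nu$ and using (18), we get
$$\sum_{k\ne j}g(a_j,a_k)\le(N-1)V. \tag{19}$$
By (19) and truncation of $g$, every weak limit of the empirical measures of the $a_j$ has energy at most $V$, and so equals $\nu$. Hence
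$$\sum_jg(0,a_j)=NV(1-w+o(1)). \tag{20}$$

Put $a_j'=a_j$ if $a_j\in E_1$, and $a_j'=(1+\beta)(1+a_j)-1$ if $a_j\in E_2$. Differences of points within $E_2$ are multiplied by $1+\beta$, and $E_1,E_2$ are a positive distance apart. So this replacement changes each term of (19) and (20) by $O(\beta)$. Note that $N\beta\to0$. The Blaschke product
$$B(z)=\prod_{j=1}^N\frac{a_j'-z}{1+\bar a_j'+z}$$
has modulus one on $\ell$. For some constant $c_0>0$ it satisfies
$$|B(0)|=n^{-(1-w)/2+o(1)},\qquad |B'(a_j')|\ge c_0n^{-1/2},\qquad \frac{B(0)}{B(\beta)}=1+O(\beta\ln n). \tag{21}$$
If $w=1$, take $N=0$ and $B=1$. Then (21) holds trivially.

*Step 2: the two densities.* Let $\lambda=\beta B(0)$, so that $|\lambda|=n^{-1/2-\varepsilon/2+o(1)}$. Expand in partial fractions:
$$Q(z)=\frac{\lambda(1+z)}{z(z-\beta)B(z)}=\frac1{-z}-\frac{q_0}{\beta-z}+\sum_{j=1}^N\frac{q_j}{a_j'-z}.$$
By (21),
$$q_0=(1+\beta)\frac{B(0)}{B(\beta)}=1+O(\beta\ln n),\qquad \sum_{j\ge1}|q_j|\le CN|\lambda|\sqrt n\to0 .$$
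For $\operatorname{Re}z<0$ we have $Q(z)=\int_0^\infty e^{zt}q(t)dt$, where
$$q(t)=1-q_0e^{-\beta t}+\sum_{j\ge1}q_je^{-a_j't}.$$
Write $\operatorname{Re}q=v_1-v_2$, with
$$v_1(t)=1+\operatorname{Re}\sum_{a_j\in E_1}q_je^{-a_jt},\qquad v_2(t)=e^{-\beta t}\operatorname{Re}\Big(q_0-\sum_{a_j\in E_2}q_je^{-(1+\beta)a_jt}\Big).$$
Both $v_1$ and $e^{\beta t}v_2$ tend to one uniformly in $t\ge0$. Since $Q(-1)=0$, the integrals $\int_0^\infty e^{-t}v_i\,dt$ have a common value $Z$, and $Z\to1$. Thus
$$f_i(x)=Z^{-1}x^{-2}v_i(\ln x)\,\mathbb 1(x\ge1)$$
are densities with tail indices $1$ and $1+\beta$.

The real points $a_j\in E_i$ give the measure $\mu$ in (2). The nonreal ones lie in the half-plane of $S_i$ and give the remainder. So $f_i\in\mathcal F(S_i,2)$ for large $n$.

*Step 3: comparison.* On $\ell$ we have $|Q(z)|\le|\lambda|/|z|$. Plancherel's theorem gives $\int_0^\infty e^{-t}|q|^2dt\le|\lambda|^2$. Hence
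$$\int\frac{(f_1-f_2)^2}{f_1}\le(1+o(1))|\lambda|^2=o(1/n),$$
and the total variation distance between the laws of the two samples tends to zero.

Let $\tau>1$ satisfy $\tau\operatorname{Re}a\ge1$ for all $a\in E$. At $x=n^\tau$,
$$\ln(f_1(x)/f_2(x))=\beta\tau\ln n+O(\beta\ln n)+O(1/n),$$
with constants that do not depend on $\tau$. For large fixed $\tau$ this is at least $(\beta/2)\ln x$.

The two events $|\ln\hat f(x)-\ln f_i(x)|<(\beta/4)\ln x$, $i=1,2$, are therefore disjoint. Their probabilities under $f_1$ and $f_2$, respectively, sum to at most $1+o(1)$. The same is true of the events $|\hat\alpha-\alpha_i|<\beta/4$.

Finally, $\beta/4>n^{-\omega(S_1\cup S_2)/2-\varepsilon}$ for large $n$, and $X_{(n)}<n^\tau$ with probability tending to one under both laws. This proves all three assertions. ■

## Appendix III
## Proof of Corollary 1

Necessity follows from Theorem 2.

Suppose that (6) holds. By (5), we can let $k_n\to\infty$ so slowly that, for all indices $i,j\le k_n$, the grid spectra $S_i^m,S_j^m$ are defined and
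$$\omega(S_i^m\cup S_j^m)\ge\omega(S_i\cup S_j)-1/k_n .$$
Among the $j\le k_n$ for which $\mathcal F(S_j^m,m)$ contains a solution of (4), select one with the largest $e_j$. Use a solution in that class as the estimate.

Let $f\in\mathcal F(S_i,M)$ and let $n$ be large. On the event of Theorem 1 the index $i$ is available, so the selected index has $e_j\ge e_i$. By (6), $\omega(S_i^m\cup S_j^m)\ge2e_i-1/k_n$. Theorem 1 now applies with any fixed $w\in(0,2e_i)$. ■

## Appendix IV
## Proof of Theorem 3

By (5), it suffices to prove (7) for grid spectra. For a grid spectrum $U$, the function $\omega_U$ is continuous on $\operatorname{Re}z\ge-1/2$, harmonic off $U\cup\ell$, and symmetric about the real axis. It equals $1$ on $\ell$ and $0$ on $U$.

*Step 1: a monotone ratio.* Let $U\subset U'\subset H_r$ be grid spectra, where $r>0$, and put $k=\omega(U')/\omega(U)$. We show that
$$\omega_{U'}(a)\le k\,\omega_U(a),\qquad 0\le a\le r. \tag{22}$$

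Suppose not. Since $\omega_{U'}\le\omega_U$, there are then $a\in(0,r)$ and $k'\in(k,1)$ such that the function $\psi=\omega_{U'}-k'\omega_U$ satisfies $\psi(a)>0>\psi(0)$. This function is bounded, harmonic off $U'\cup\ell$, positive on $\ell$, and nonpositive on $U'$.

Start Brownian motion at $a$ and stop it on $\ell\cup\{\psi\le0\}$. By optional stopping, with positive probability it ends where $\psi>0$. So there is a path from $a$ to $\ell$ on which $\psi>0$. Likewise, start at $0$ and stop on $U'\cup\{\psi\ge0\}$. This gives a path from $0$ to its first point in $U'$ on which $\psi<0$.

Apply the map $z\mapsto\operatorname{Re}z+i|\operatorname{Im}z|$ to both paths. It preserves $\psi$. The new paths lie in the half-strip
$$-1/2\le\operatorname{Re}z\le b',\qquad \operatorname{Im}z\ge0,$$
where $b'$ is the abscissa of the half-plane of $U'$. The first path joins the left side to $a$. The second joins $0$ to a point of $[r,b']$ or of the right side. Their endpoints alternate along the boundary, so the paths intersect. This contradicts the signs of $\psi$ and proves (22).

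*Step 2: adding an interval.* Let $I\subset(0,r]$ be a grid interval. Let $W$ be Brownian motion from $0$, and write $\sigma_E$ for its hitting time of a set $E$. By the strong Markov property and (22),
$$\begin{aligned}
\omega(U')-\omega(U'\cup I)&=\mathbb E\big[\omega_{U'}(W_{\sigma_I});\ \sigma_I<\sigma_{U'\cup\ell}\big]\\
&\le k\,\mathbb E\big[\omega_{U}(W_{\sigma_I});\ \sigma_I<\sigma_{U\cup\ell}\big]=k\big(\omega(U)-\omega(U\cup I)\big).
\end{aligned}$$
Division by $\omega(U')=k\,\omega(U)$ gives
$$\frac{\omega(U'\cup I)}{\omega(U')}\ge\frac{\omega(U\cup I)}{\omega(U)}. \tag{23}$$

*Step 3: induction.* Let $S_1,S_2\in\mathcal S_m$ have abscissas $b_1\le b_2$. Begin with $U_1=H_{b_1}$. Let $U_2$ consist of $H_{b_2}$ and the grid intervals of $S_2$ that lie in $H_{b_1}$. Since $U_2\subset U_1$, the ratio
$$\frac{\omega(U_1\cup U_2)}{\omega(U_1)\,\omega(U_2)} \tag{24}$$
is at least one.

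Take the remaining grid intervals of $S_1\cup S_2$ one at a time, from right to left. Add each interval $I$ to those $U_i$ for which $I\subset S_i$. At that moment $U_1\cup U_2\subset H_r$, where $r$ is the right endpoint of $I$.

If $I$ is added to $U_i$, then (23) with $U=U_i$ and $U'=U_1\cup U_2$ shows that (24) does not decrease. Adding $I$ to the other set as well leaves the numerator unchanged and can only reduce the denominator. At the end $U_i=S_i$, and (7) follows.

*Step 4: sharpness.* On $J_d\times J_d$ we have $g(z,a)=-\ln|z-a|+O(1)$. By scaling, the minimal energy of $J_d$ is
$$V=(1-w)^{-1}\ln(1/d)+O(1).$$
Also $g(0,a)=\ln(1/d)+O(1)$ on $J_d$. Now (18) gives $\omega(J_d)\to w$.

Fix a disk $|z|\le r$ that meets neither $S$ nor $\ell$. By (18), $1-\omega_{J_d}(z)=O(1/V)\to0$ uniformly on $|z|=r$. So the probability that Brownian motion from $0$ leaves the disk without meeting $J_d$ also tends to $w$. By the strong Markov property,
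$$\limsup_{d\to0}\omega(S\cup J_d)\le w\max_{|z|=r}\omega_S(z).$$
As $r\to0$, the right side tends to $w\,\omega(S)$. The matching lower bound follows from (7). ■

## Appendix V
## Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4:*

1) Let $f\in\mathcal F(S,M)$ and let $n$ be large. On the event of Theorem 1, $f$ is a solution in $\mathcal F(S^m,m)$. So the selected spectrum $\hat S$ has $\omega(\hat S)\ge\omega(S^m)$. By (7) and (5),
$$\omega(S^m\cup\hat S)\ge\omega(S^m)^2\to\omega(S)^2 .$$
Theorem 1 applies with any fixed $w\in(0,\omega(S)^2)$.

2) Suppose that the estimator attains $e>\omega(S)^2/2$ on $S$. By (6), $e\le\omega(S)/2$, so $\omega(S)<1$. Choose $w\in(\omega(S),1)$ with $w\,\omega(S)<2e$. Since also $w\,\omega(S)<w^2$, (8) shows that for small $d$
$$\tfrac12\,\omega(S\cup J_d)<\min\big(e,\tfrac12\,\omega(J_d)^2\big).$$
This contradicts (6).

3) Let $e>w^2/2$. Take $S=H_b$ with $\omega(S)=w$, and choose $w'\in(w,1)$ with $ww'<2e$. Define $J_d$ with $w'$ in place of $w$. For small $d$ we have $\omega(J_d)\ge w$ and $\omega(S\cup J_d)<2e$. By (6), no estimator attains $e$ on both $S$ and $J_d$. ■

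*Proof of Corollary 2:* By part 1) of Theorem 4, the price of $\hat f_n$ is at most $\max_w(w-w^2)/2=1/8$. By part 3) with $w=1/2$, no estimator has a smaller price.

Now let an estimator attain $b/(2b+1)$ on every $H_b$, and let $J=[d,d']$. For $b>d$, Brownian motion has a positive probability of meeting $J$ and then reaching $\ell$ without entering $H_b$. So $\omega(J\cup H_b)<\omega(H_b)$, and (6) forces
$$e(J)\le\tfrac12\,\omega(J\cup H_b)<\frac b{2b+1}.$$
Letting $b\downarrow d$ gives $e(J)\le d/(2d+1)$.

For the intervals in (8), it follows that $\omega(J_d)/2-e(J_d)\to w/2$. Since $w<1$ is arbitrary, the price is $1/2$. ■
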